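# A Short Convergence Proof for Nonconvex Two-Block ADMM with Application to Signal Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The predictor–corrector method of Girometti, Huska, Lanza and Morigi owes its nonconvex convergence guarantee to a theorem of Themelis and Patrinos on the two-block alternating direction method of multipliers (ADMM). In that theorem one block has an $L$-smooth, $\sigma$-hypoconvex marginal function. We give a short, self-contained proof of it for exactly solved subproblems and a fixed penalty $\beta>\max\{L,-2\sigma\}$. One three-point identity yields sufficient decrease without case distinctions. For semialgebraic data and bounded iterates, the same identity yields convergence of the multipliers and of the linear images of the two blocks. Neither Douglas–Rachford splitting nor the Kurdyka–Łojasiewicz inequality is used. The requirement $\beta>-2\sigma$, omitted in the restatement by Girometti et al., cannot be dropped, but it is automatic for their decomposition model. For that model and $\beta>L$, we show that the whole sequence converges also under anti-reflective boundary conditions, where only subsequential convergence had been established.

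**Keywords** Nonconvex optimization · ADMM · Bregman distance · Semialgebraic functions · Signal decomposition

**Mathematics Subject Classification** 65K10 · 90C26

## 1 Introduction

Variational models in signal and image processing often combine a smooth term with a nonsmooth, nonconvex penalty. The alternating direction method of multipliers (ADMM) suits such models because it treats the two terms separately. Proving that its iterates converge, however, usually takes a good deal of machinery.

We consider the problem

$$
\min_{(x,z)\in\mathbb R^m\times\mathbb R^n}\{F(x)+G(z)\}\quad\text{subject to}\quad Ax+Bz=b, \tag{1}
$$

with $F:\mathbb R^m\to\mathbb R$, $G:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, $A\in\mathbb R^{p\times m}$, $B\in\mathbb R^{p\times n}$ and $b\in\mathbb R^p$.

Girometti et al. [8] use this form to split a 1D signal into piecewise-constant, smooth and oscillatory parts. Their central convergence result is [8, Theorem 5.1], together with its specialization [8, Corollary 5.1]. The theorem is quoted from Themelis and Patrinos [13]. Its hypotheses are checked in [8] through a study of the directions along which the cost fails to be coercive.

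Our aim is to prove this whole chain of results directly. The contributions are the following:

- a proof of all three assertions of the theorem (Theorem 4.1), under its five assumptions and for $\beta>\max\{L,-2\sigma\}$. This is the range obtained in [13], and it is exactly the part of the range $\beta>L$ printed in [8] in which the statement is true (Remark 4.1);
- a finite-length argument for bounded iterates and semialgebraic data, whose only external ingredients are the Tarski–Seidenberg theorem and the piecewise monotonicity of semialgebraic functions of one variable;
- a brief proof that the decomposition model has minimizers (Proposition 3.1), and convergence of exact ADMM with fixed $\beta>L$ for all three boundary conditions of [8] (Corollary 5.1).

## 2 Related Works on Nonconvex ADMM

The closest work is [13]. There, ADMM is first shown to be equivalent to Douglas–Rachford splitting, and the Douglas–Rachford envelope is studied as a merit function. Its decrease is then derived by cases, from a lower bound for hypoconvex functions containing an auxiliary constant that has to be tuned. That analysis also covers relaxation parameters, which occur neither in [8] nor here.

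For the convergence of the whole sequence, [13] relies on the argument of Li and Pong [10]. This follows the scheme of Attouch, Bolte and Svaiter [3] and rests on the nonsmooth Kurdyka–Łojasiewicz (KL) inequality [4]. Atenas [2] also works with the envelope, and obtains local rates for weakly convex problems under an additional regularity condition.

We borrow two ideas. The first is to write a forward–backward model as the cost plus a Bregman distance, whose kernel is a quadratic minus the smooth term; see Liu and Pong [11] and Ahookhosh, Themelis and Patrinos [1]. We apply the three-point identity of Chen and Teboulle [6] and the standard cocoercivity inequalities [12, Theorem 2.1.5] to this kernel, instead of estimating the smooth term. The sharp bound on $\beta$ then appears in one line.

The second idea is to select a least steep point on each level set. The resulting curve, called a talweg, underlies Kurdyka's proof of his inequality [9] and its characterization by Bolte, Daniilidis, Ley and Mazet [5]. Do, Jentzen and Kuckuck [7, Lemma 7.2] use such a curve to bound the length of continuous gradient trajectories. We compare the ADMM steps directly with the chords of the curve. This removes the desingularizing function, the subdifferential estimate for the merit function, and any differentiation along the curve. We are not aware of this discrete comparison in the literature.

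## 3 Decomposition Model and Analysis

In this section we recall the model of [8] and state the properties that we need. Their proofs are given in the Appendix. The general theorem of Sect. 4 does not depend on them.

Let $N\ge3$, $f\in\mathbb R^N$, $\gamma_1,\gamma_2>0$ and $a\ge0$. The minimax concave penalty is $\phi(t;a)=|t|-at^2/2$ if $a|t|\le1$, and $\phi(t;a)=1/(2a)$ otherwise. It is continuous, nonnegative and nondecreasing in $|t|$.

The matrices $\mathrm D,\mathrm H\in\mathbb R^{N\times N}$ act by $(\mathrm Dc)_i=c_{i+1}-c_i$ and $(\mathrm Hc)_i=c_{i+1}-2c_i+c_{i-1}$. The boundary conditions (BC) are periodic (P), reflective (R) or anti-reflective (A):

$$
(c_0,c_{N+1})=\begin{cases}(c_N,\ c_1),&\mathrm{BC}=\mathrm P,\\ (c_1,\ c_N),&\mathrm{BC}=\mathrm R,\\ (2c_1-c_2,\ 2c_N-c_{N-1}),&\mathrm{BC}=\mathrm A.\end{cases}
$$

Let $1_N$ be the vector of ones, and let $l_N$ have entries $i-(N+1)/2$, so that $l_N\perp1_N$. In every case $\mathrm D1_N=\mathrm H1_N=0$. For $\mathrm{BC}=\mathrm A$ we also have $\mathrm Dl_N=1_N$ and $\operatorname{null}(\mathrm H)=\operatorname{span}(1_N,l_N)$.

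The model minimizes $\widetilde{\mathcal J}(c,g):=\mathcal J(c,g)+\iota_{\mathcal C}(c)$, where $\iota_{\mathcal C}$ is the indicator function of $\mathcal C:=\{c:\sum_ic_i=0\}$ and

$$
\mathcal J(c,g):=\gamma_1\sum_{i=1}^N\phi((\mathrm Dc)_i;a)+\frac{\gamma_2}{2}\|\mathrm H(c+\mathrm D^Tg-f)\|^2+\|g\|_\infty. \tag{2}
$$

Norms without a subscript are Euclidean. For $\rho\ge0$, we call $c$ *$\rho$-steep* if the entries of $\mathrm Dc$ are all greater than $\rho$ or all smaller than $-\rho$.

**Lemma 3.1** *For any $\alpha,\rho\ge0$, the vectors $g$ and $\mathrm Hc$ are bounded on $\{\mathcal J\le\alpha\}$, and the set*

$$
\mathcal S(\alpha,\rho):=\{(c,g):\ \widetilde{\mathcal J}(c,g)\le\alpha,\ c\text{ is not }\rho\text{-steep}\}
$$

*is compact.*

**Proposition 3.1** (cf. [8, Proposition 4.1 and Corollary 4.1]) *For each $\mathrm{BC}\in\{\mathrm P,\mathrm R,\mathrm A\}$:*

1. *$\widetilde{\mathcal J}$ attains its minimum. The function $\mathcal J$ is constant along the direction $(1_N,0)$ and has infinitely many global minimizers.*
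2. *$\widetilde{\mathcal J}$ is level bounded if $a=0$ or $\mathrm{BC}\in\{\mathrm P,\mathrm R\}$.*
3. *$\mathcal J$ is convex if $a=0$. If $a>0$, it is convex in $g$ but not in $(c,g)$.*

## 4 ADMM Reformulation and Convergence

In Sect. 4.1 we state the theorem. In Sect. 4.2 we rewrite one ADMM step in terms of a Bregman distance, and in Sect. 4.3 we complete the proof.

### 4.1 Iterative Scheme and Main Result

The augmented Lagrangian of (1) is

$$
\mathcal L_\beta(x,z,\lambda)=F(x)+G(z)+\langle\lambda,Ax+Bz-b\rangle+\frac\beta2\|Ax+Bz-b\|^2 .
$$

With the updates ordered as in [8], ADMM reads

$$
\begin{aligned}
z^{k+1}&\in\arg\min_z\mathcal L_\beta(x^k,z,\lambda^k),\\
x^{k+1}&\in\arg\min_x\mathcal L_\beta(x,z^{k+1},\lambda^k),\\
\lambda^{k+1}&=\lambda^k+\beta(Ax^{k+1}+Bz^{k+1}-b).
\end{aligned} \tag{3}
$$

We write $\mathcal L_k:=\mathcal L_\beta(x^k,z^k,\lambda^k)$ and $\Phi(x,z):=F(x)+G(z)+\iota_{Ax+Bz=b}(x,z)$. The marginal functions are

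$$
\varphi_F(s):=\inf\{F(x):Ax=s\},\qquad\varphi_G(s):=\inf\{G(z):Bz=s\}.
$$

The symbol $\partial$ denotes the regular (Fréchet) subdifferential, which is contained in the limiting one.

**Theorem 4.1** *Assume that:*

1. *$F$ and $G$ are proper and lower semicontinuous (lsc);*
2. *$A$ has full row rank;*
3. *$\varphi_F$ is real-valued with $L$-Lipschitz gradient, and $\varphi_F-\frac\sigma2\|\cdot\|^2$ is convex, where $|\sigma|\le L$;*
4. *$\varphi_G$ is lsc;*
5. *$\Phi$ has a minimizer.*

*Let $\beta>\max\{L,-2\sigma\}$, and let $\{x^k,z^k,\lambda^k\}$ satisfy (3), from any starting point. Then:*

*(i) Every cluster point $(x^*,z^*,\lambda^*)$ satisfies the KKT conditions*

$$
Ax^*+Bz^*=b,\qquad-A^T\lambda^*\in\partial F(x^*),\qquad-B^T\lambda^*\in\partial G(z^*),
$$

*and $F(x^*)+G(z^*)$ equals the finite limit of $\{\mathcal L_k\}$.*

*(ii) If $\Phi$ is level bounded, then $\{Ax^k,Bz^k,\lambda^k\}$ is bounded. If moreover $F$ has a Lipschitz gradient, then $\{x^k,z^k,\lambda^k\}$ is bounded.*

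*(iii) If $F$ and $G$ are semialgebraic and $\{Ax^k\}$ is bounded, then $\{Ax^k,Bz^k,\lambda^k\}$ converges. By (ii), the boundedness hypothesis holds whenever $\Phi$ is level bounded.*

**Remark 4.1** The statement in [8] asks only for $\beta>L$. This agrees with our condition when $\sigma\ge-L/2$, and in particular when $F$ is convex. In general, the condition $\beta>-2\sigma$ is needed. It is present in [13, Theorem 4.1], and its tightness is also due to [13].

To see why it is needed, suppose that $L<\beta\le-2\sigma$. On the real line, take $F(x)=\sigma x^2/2$, $G=\iota_{\{0\}}$ and the constraint $x-z=0$. Assumptions 1–5 hold, $\Phi$ is level bounded, and the data are semialgebraic. Yet (3) gives

$$
\lambda^{k+1}=\frac{\sigma}{\beta+\sigma}\,\lambda^k,\qquad\text{where}\quad\frac{\sigma}{\beta+\sigma}\le-1 .
$$

So the multipliers do not converge if $\lambda^0\ne0$. Theorem 4.1 therefore covers every triple $(L,\sigma,\beta)$ for which the statement printed in [8] holds.

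### 4.2 Bregman Reformulation

From now on the hypotheses of Theorem 4.1 are in force. Put $\mu:=\beta-L>0$ and $K:=\beta-\sigma\ge\mu$, and define

$$
h(u):=\frac\beta2\|u\|^2-\varphi_F(u),\qquad\Delta(v,u):=h(v)-h(u)-\langle\nabla h(u),v-u\rangle .
$$

**Lemma 4.1** *Let $u,u',v\in\mathbb R^p$, and set $d:=u'-u$ and $\eta:=\nabla h(u')-\nabla h(u)$. Then*

$$
\Delta(v,u)-\Delta(v,u')=\Delta(u',u)+\langle\eta,v-u'\rangle, \tag{4}
$$

$$
\frac{\|\eta\|^2}{2K}\le\Delta(u',u)\le\frac K2\|d\|^2,\qquad\langle\eta,d\rangle\ge\frac{\|\eta\|^2}{K},\qquad\mu\|d\|\le\|\eta\|\le K\|d\|. \tag{5}
$$

*Proof* Identity (4) follows by expanding both sides. Assumption 3 gives $\frac\mu2\|d\|^2\le\Delta(u',u)\le\frac K2\|d\|^2$ for every pair of points. Taking $v=u'-\eta/K$ in (4), we find

$$
0\le\Delta(v,u)=\Delta(v,u')+\Delta(u',u)-\frac{\|\eta\|^2}{K}\le\Delta(u',u)-\frac{\|\eta\|^2}{2K}.
$$

Hence $\langle\eta,d\rangle=\Delta(u',u)+\Delta(u,u')$ is at least $\|\eta\|^2/K$ and at least $\mu\|d\|^2$. The Cauchy–Schwarz inequality gives the last two bounds. □

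Next, define

$$
\psi(v):=\varphi_F(v)+\varphi_G(b-v),\qquad M(u,v):=\psi(v)+\Delta(v,u).
$$

Since $\psi(v)=\inf\{\Phi(x,z):Ax=v\}$, we have $M(u,v)\ge\psi(v)\ge\min\Phi>-\infty$. The function $M$ is lsc, and it is continuous in $u$ for each fixed $v$. Along the iterations, we set

$$
u^k:=Ax^k,\qquad v^k:=b-Bz^k,\qquad E_k:=M(u^k,v^{k+1}),\qquad r_k:=\|v^{k+1}-u^k\| .
$$

**Lemma 4.2** *There is $\kappa>0$ such that, for all $k\ge1$,*

$$
\lambda^k=-\nabla\varphi_F(u^k),\qquad\mathcal L_k=M(u^k,v^k),\qquad E_k=\min_vM(u^k,v), \tag{6}
$$

$$
\|u^{k+1}-v^{k+1}\|\le\|u^{k+1}-u^k\|\le\frac\beta\mu\,r_k, \tag{7}
$$

$$
E_{k+1}\le\mathcal L_{k+1}\le E_k-\kappa r_k^2 . \tag{8}
$$

*Proof* Apart from $F$ and $G$, the Lagrangian depends on $x$ and $z$ only through $Ax$ and $Bz$. Hence, for $k\ge1$,

$$
F(x^k)=\varphi_F(u^k),\qquad G(z^k)=\varphi_G(b-v^k), \tag{9}
$$

and $u^k$ minimizes $\varphi_F(u)+\langle\lambda^{k-1},u\rangle+\frac\beta2\|u-v^k\|^2$. The first-order condition for this minimum is $\lambda^k=-\nabla\varphi_F(u^k)$. Substituting it in the Lagrangian gives

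$$
\mathcal L_\beta(x^k,z,\lambda^k)=G(z)+\varphi_F(v)+\Delta(v,u^k),\qquad v=b-Bz .
$$

Together with (9) and the definition of $z^{k+1}$, this proves (6).

Now take $u=u^k$ and $u'=u^{k+1}$ in Lemma 4.1. The multiplier update becomes

$$
v^{k+1}-u^{k+1}=\frac{\nabla\varphi_F(u^{k+1})-\nabla\varphi_F(u^k)}{\beta}=d-\frac\eta\beta .
$$

This vector has norm at most $(L/\beta)\|d\|$. By the triangle inequality, $(\mu/\beta)\|d\|\le r_k\le2\|d\|$, and (7) follows. By (4) and (5),

$$
E_k-\mathcal L_{k+1}=\Delta(u^{k+1},u^k)+\Big\langle\eta,d-\frac\eta\beta\Big\rangle\ge\Big(\frac{3}{2K}-\frac1\beta\Big)\|\eta\|^2=\frac{\beta+2\sigma}{2\beta K}\,\|\eta\|^2 .
$$

Since $\|\eta\|\ge\mu\|d\|\ge\mu r_k/2$, the second inequality in (8) holds with $\kappa=\mu^2(\beta+2\sigma)/(8\beta K)$. The first is contained in (6). □

Because $M$ is bounded below, Lemma 4.2 shows that $\{E_k\}_{k\ge1}$ and $\{\mathcal L_k\}_{k\ge1}$ are nonincreasing with a common finite limit. It also gives

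$$
r_k\to0,\qquad u^{k+1}-u^k\to0,\qquad u^k-v^k\to0,\qquad\psi(v^k)\le\mathcal L_1\quad(k\ge1). \tag{10}
$$

### 4.3 Proof of Theorem 4.1

*(i) Subsequential convergence.* Take limits along a subsequence converging to $(x^*,z^*,\lambda^*)$. By (10), we have $Ax^*+Bz^*=b$, $u^{k-1}\to Ax^*$ and $\lambda^{k-1}=\lambda^k-\beta(u^k-v^k)\to\lambda^*$. The minimality of $x^k$ and $z^k$ in (3) then gives, for all $x$ and $z$,

$$
\begin{aligned}
\limsup F(x^k)&\le F(x)+\langle\lambda^*,A(x-x^*)\rangle+\tfrac\beta2\|A(x-x^*)\|^2,\\
\limsup G(z^k)&\le G(z)+\langle\lambda^*,B(z-z^*)\rangle+\tfrac\beta2\|B(z-z^*)\|^2 .
\end{aligned}
$$

By lower semicontinuity, the left-hand sides are at least $F(x^*)$ and $G(z^*)$. Thus $G(z^*)$ is finite and both subgradient inclusions hold. Choosing $x=x^*$ and $z=z^*$ shows that $F(x^k)\to F(x^*)$ and $G(z^k)\to G(z^*)$. Hence $\lim\mathcal L_k=F(x^*)+G(z^*)$.

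*(ii) Boundedness.* Choose $y^k$ with $Ay^k=v^k$ and $F(y^k)\le\varphi_F(v^k)+1$. By (9) and (10), $\Phi(y^k,z^k)\le\mathcal L_1+1$, so $\{z^k\}$ is bounded. Then so are $\{v^k\}$, $\{u^k\}$ and, by (6), $\{\lambda^k\}$.

Suppose also that $\nabla F$ is Lipschitz. The $x$-update gives $\nabla F(x^k)=-A^T\lambda^k$, which is bounded. Let $A^+$ be a right inverse of $A$, and put $w^k:=x^k+A^+(v^k-u^k)$. Then $Aw^k=v^k$ and $w^k-x^k\to0$, so $F(w^k)-F(x^k)\to0$. It follows that $\Phi(w^k,z^k)-\mathcal L_k\to0$. Hence $\{w^k\}$ is bounded, and so is $\{x^k\}$.

*(iii) Global convergence.* We use two basic facts, both in [14, Chaps. 2 and 3].

- *Tarski–Seidenberg theorem.* A set defined from semialgebraic sets by finitely many Boolean operations and quantifiers over real variables is semialgebraic.
- *Monotonicity theorem.* The domain of a semialgebraic map of one real variable is a finite union of points and intervals, on each of which every coordinate of the map is monotone (possibly constant).

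Let $R$ bound the norms of all $u^k$ and $v^k$. For $t\in\mathbb R$, put

$$
\Gamma_t:=\{(u,v):\ \|u\|,\|v\|\le R,\quad M(u,v)\le t\le M(u,w)\ \text{ for all }w\}.
$$

This set is compact, because $M$ is lsc and is continuous in $u$. On it we have $M(u,v)=t$. By (6), $(u^k,v^{k+1})\in\Gamma_{E_k}$ for $k\ge1$.

Whenever $\Gamma_t\neq\emptyset$, consider the points of $\Gamma_t$ that minimize $\|v-u\|$, and let $(\bar u(t),\bar v(t))$ be the lexicographically smallest one. Infima, gradients and this selection rule can all be expressed with quantifiers over real variables. So $M$ is semialgebraic, and $\bar u$ is a bounded semialgebraic map.

Write $\bar u_k:=\bar u(E_k)$, $\bar v_k:=\bar v(E_k)$ and $s_k:=\|\bar u_{k+1}-\bar u_k\|$. The monotone sequence $\{E_k\}$ eventually stays in one of the pieces given by the monotonicity theorem. Each coordinate of $\bar u_k$ is therefore bounded and eventually monotone. Together with the choice of the selected points, this gives

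$$
\sum_ks_k<\infty,\qquad\|\bar v_k-\bar u_k\|\le r_k . \tag{11}
$$

The selected points lie at the same levels as the iterates, so we can measure the decrease (8) on them. Using the definition of $\Gamma_{E_k}$, and then (4), (5) and (11), we obtain

$$
\kappa r_k^2\le E_k-E_{k+1}\le M(\bar u_k,\bar v_{k+1})-M(\bar u_{k+1},\bar v_{k+1})\le\frac K2s_k^2+Ks_kr_{k+1}.
$$

With $C:=\max\{1,K/\kappa\}$, it follows that $r_k^2\le C^2s_k^2+Cs_kr_{k+1}\le(Cs_k+r_{k+1}/2)^2$. That is,

$$
r_k\le\tfrac12r_{k+1}+Cs_k .
$$

Summing over $k=1,\dots,j$ gives $\sum_{k=1}^jr_k\le r_{j+1}+2C\sum_ks_k$, which is bounded in $j$. By (7), $\sum_k\|u^{k+1}-u^k\|<\infty$. Hence $\{u^k\}$ converges, and so do $\{v^k\}$ and $\{\lambda^k\}$, by (10) and (6). □

## 5 Convergence for the Decomposition Model

Following [8], we split the model of Sect. 3 by taking $x=(c,g)$, $z=(z_1,z_2)$, the constraint $x-z=0$, and

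$$
F(x)=\frac{\gamma_2}{2}\|\mathrm Qx-\mathrm Hf\|^2,\qquad G(z)=\gamma_1\sum_{i=1}^N\phi((\mathrm Dz_1)_i;a)+\iota_{\mathcal C}(z_1)+\|z_2\|_\infty, \tag{12}
$$

where $\mathrm Q:=\mathrm H\,[\,\mathrm I_N,\ \mathrm D^T\,]$. Both subproblems in (3) have solutions, since $F$ and $G$ are proper, nonnegative and lsc, and the quadratic penalty is coercive in each block.

The gradient of $F$ has Lipschitz constant $L=\gamma_2\|\mathrm Q\|_2^2$. The next result contains [8, Corollary 5.1], which inherits the condition $\beta>L$ from the general theorem and asserts only subsequential convergence for $\mathrm{BC}=\mathrm A$.

**Corollary 5.1** *Let $\mathrm{BC}\in\{\mathrm P,\mathrm R,\mathrm A\}$, $a\ge0$ and $\beta>\gamma_2\|\mathrm Q\|_2^2$. Then every sequence $\{x^k,z^k,\lambda^k\}$ generated by (3) for the functions (12) converges to a KKT point.*

*Proof* Here $A=-B=\mathrm I_{2N}$, $\varphi_F=F$, $\varphi_G(s)=G(-s)$ and $\psi=\widetilde{\mathcal J}$. We may take $\sigma=0$. Assumptions 1–4 are immediate, and Assumption 5 follows from Proposition 3.1. Both $F$ and $G$ are semialgebraic.

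By Theorem 4.1, it remains to show that $\{x^k\}$ is bounded. By (10), it suffices to bound $\{z^k\}$, and we know that $\widetilde{\mathcal J}(z^k)\le\mathcal L_1$ for $k\ge1$. Proposition 3.1 settles every case except $\mathrm{BC}=\mathrm A$ with $a>0$.

In that case put $\ell:=(l_N,0)$, so that $\mathrm Q\ell=0$. For $k\ge1$, the vector $\lambda^k=-\nabla F(x^k)$ lies in the range of $\mathrm Q^T$, and so is orthogonal to $\ell$. The multiplier update then gives

$$
t_k:=\langle\ell,z^k\rangle=\langle\ell,x^k\rangle\qquad(k\ge2).
$$

Fix $k\ge2$. There are two possibilities.

- If $z_1^{k+1}$ is not $(1/a)$-steep, then $z^{k+1}$ lies in the compact set $\mathcal S(\mathcal L_1,1/a)$.
- If $z_1^{k+1}$ is $(1/a)$-steep, all the penalty terms are locally constant. Since $l_N\in\mathcal C$, the function $\tau\mapsto G(z^{k+1}+\tau\ell)$ is constant near $0$. The minimality of $z^{k+1}$ gives $\langle\ell,\lambda^k+\beta(x^k-z^{k+1})\rangle=0$, that is, $t_{k+1}=t_k$.

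So each $t_{k+1}$ either lies in a fixed bounded set or repeats the previous value, and $\{t_k\}$ is bounded.

By Lemma 3.1, $\{z_2^k\}$ and $\{\mathrm Hz_1^k\}$ are bounded, and $\langle1_N,z_1^k\rangle=0$ for $k\ge1$. The linear map $c\mapsto(\mathrm Hc,\langle1_N,c\rangle,\langle l_N,c\rangle)$ is injective, because $\operatorname{null}(\mathrm H)=\operatorname{span}(1_N,l_N)$. Hence $\{z_1^k\}$ is bounded as well. □

## 6 Conclusions

We have reduced the convergence theorem behind the Corrector of [8] to two uses of the identity (4). At consecutive iterates it gives sufficient decrease for $\beta>\max\{L,-2\sigma\}$. For semialgebraic data and bounded iterates, at points selected on the same levels, it gives finite length. In the decomposition model, the iterates stay bounded even when the cost is not coercive, which settles the anti-reflective case for $\beta>L$.

All our convergence results concern a fixed penalty and exactly solved subproblems. They give no rates and do not address the adaptive penalty that [8] uses for the convex Predictor.

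## Appendix

### Proof of Lemma 3.1

The three terms in (2) are nonnegative. On $\{\mathcal J\le\alpha\}$, the last term bounds $g$, and the second then bounds $\mathrm Hc$.

For all three boundary conditions, $(\mathrm Hc)_i=(\mathrm Dc)_i-(\mathrm Dc)_{i-1}$ for $2\le i\le N$. So any two entries of $\mathrm Dc$ differ by at most $\|\mathrm Hc\|_1$. If $c$ is not $\rho$-steep, it follows that $\|\mathrm Dc\|_\infty\le\rho+\|\mathrm Hc\|_1$. If also $c\in\mathcal C$, then

$$
\|c\|_\infty\le\max_ic_i-\min_ic_i\le N\|\mathrm Dc\|_\infty .
$$

Thus $\mathcal S(\alpha,\rho)$ is bounded. It is closed because $\widetilde{\mathcal J}$ is lsc and steepness is an open condition. □

### Proof of Proposition 3.1

(1) No vector is $0$-steep when $\mathrm{BC}\in\{\mathrm P,\mathrm R\}$: the entries of $\mathrm Dc$ sum to zero in the first case, and the last entry vanishes in the second.

If $\mathrm{BC}=\mathrm A$ and $c$ is $0$-steep, let $\tau$ be an entry of $\mathrm Dc$ of least modulus, and replace $c$ by $c-\tau l_N$. This preserves $\mathrm Hc$ and $\sum_ic_i$, decreases every $|(\mathrm Dc)_i|$, and makes one of them zero. So the new vector is not $0$-steep, and $\widetilde{\mathcal J}$ has not increased.

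In all cases it therefore suffices to minimize the continuous function $\mathcal J$ over the compact set $\mathcal S(\mathcal J(0,0),0)$, which contains the origin. Finally, $\mathrm D1_N=\mathrm H1_N=0$ gives $\mathcal J(c+t1_N,g)=\mathcal J(c,g)$ for all $t$. Hence every minimizer of $\widetilde{\mathcal J}$ lies on a line of global minimizers of $\mathcal J$.

(2) For $\alpha\ge0$, the set $\{\widetilde{\mathcal J}\le\alpha\}$ equals $\mathcal S(\alpha,0)$ if $\mathrm{BC}\in\{\mathrm P,\mathrm R\}$. It equals $\mathcal S(\alpha,\alpha/\gamma_1)$ if $a=0$, because then $\gamma_1\|\mathrm Dc\|_1\le\alpha$ on it.

(3) The convexity assertions are clear from (2), the formula for $\mathcal J$. For $a>0$, choose $g$ with $w:=\mathrm D\mathrm D^Tg\ne0$. For small $t>0$,

$$
\mathcal J(-t\mathrm D^Tg,\,tg)=\mathcal J(0,0)+t\big(\gamma_1\|w\|_1+\|g\|_\infty\big)-\frac{\gamma_1a}{2}\|w\|^2t^2,
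$$

which is strictly concave in $t$. □
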